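\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{sym}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{trace}

\title{The Price of Restoring Symmetry in Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric nonnegative matrix factorization (NMF) is often computed by fitting $X\approx UV^\T$ with a penalty of weight $\lambda$ on $U-V$. Existing theory asks when the penalty forces $U=V$. We ask how much of the fit must be given up to restore symmetry when it does not. For symmetric nonnegative $X$ and factorization rank $r$, we show that the worst-case ratio between the energies explained by the penalized and the symmetric problem is $\Theta(\min\{r^{1/3},\,1+\|X\|_2/\lambda\})$. In particular, if $X$ is also positive semidefinite, ordinary NMF explains at most $r^{1/3}$ times as much as symmetric NMF. The upper bound comes from an explicit rounding procedure, and the lower bound holds even for completely positive matrices. If $X$ has an exact NMF of rank $r$, the worst-case ratio for ordinary NMF drops to $\Theta(r^{1/4})$.
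\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times n}$ be a nonzero, symmetric, entrywise nonnegative matrix, such as the similarity matrix of a clustering problem. Given a rank $r$, symmetric NMF is the problem
\begin{equation}\label{eq:sym}
\min_{W\in\R_+^{n\times r}}\ \tfrac12\|X-WW^\T\|_F^2 .
\end{equation}
To make alternating algorithms available, Kuang, Yun and Park \cite{kuang} and Zhu, Li, Liu and Li \cite{zhu} replace it by
\begin{equation}\label{eq:pen}
\min_{U,V\in\R_+^{n\times r}}\ f_\lambda(U,V)=\tfrac12\|X-UV^\T\|_F^2+\tfrac\lambda2\|U-V\|_F^2 .
\end{equation}
The case $\lambda=0$ is ordinary NMF. The algorithms SymANLS and SymHALS of \cite{zhu}, started at $U_0=V_0$, converge to a critical point of \eqref{eq:pen} for every $\lambda>0$. The limit is guaranteed to have $U=V$ if
\begin{equation}\label{eq:zhu}
\lambda>\tfrac12\big(\|X\|_2+\|X-U_0U_0^\T\|_F-\sigma_n(X)\big),
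\end{equation}
where $\sigma_n$ is the smallest eigenvalue. This bound can be far larger than $\|X\|_2$, and the experiments in \cite{zhu} show that a very large penalty slows convergence. With a smaller penalty the factors may differ. What is such a pair worth for \eqref{eq:sym}?

Ratios of residuals cannot answer this. If $r=n$ and $X$ is not completely positive (that is, not of the form $WW^\T$ with $W\ge0$ of any width), ordinary NMF has residual zero and \eqref{eq:sym} does not. We therefore compare \emph{explained energies}, the decrease of the objective from the origin:
\begin{equation}\label{eq:delta}
\Delta_\lambda(U,V)=\|X\|_F^2-2f_\lambda(U,V)=2\ip{X}{UV^\T}-\|UV^\T\|_F^2-\lambda\|U-V\|_F^2 .
\end{equation}
Put $\Delta(W)=\Delta_\lambda(W,W)$. The normalized fitting error reported in \cite{zhu} is $1-\Delta(W)/\|X\|_F^2$. Let $\En_\lambda(X,r)$ and $\Es(X,r)$ be the suprema of $\Delta_\lambda$ and $\Delta$ over nonnegative factors with $r$ columns. We call $\En_\lambda/\Es\ge1$ the \emph{price of symmetry}.

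\paragraph{Main Contributions}
\begin{itemize}
\item We determine the worst-case price, up to absolute constants, for all ranks and penalties: it is $\min\{r^{1/3},1+\|X\|_2/\lambda\}$ (Theorem~\ref{thm:main}). A penalty below $r^{-1/3}\|X\|_2$ is thus, in the worst case, no better in order than no penalty. A penalty of order $\|X\|_2$ gives a bounded price for all $n$ and $r$.
\item We achieve the upper bound by a rounding procedure that needs Perron vectors of $X$ and a constant number of products with $X$ (Theorem~\ref{thm:round}). It gives the output of SymANLS and SymHALS a guarantee for \eqref{eq:sym} at every $\lambda>0$.
\item For matrices with an exact NMF of rank $r$, the price is at most $5r^{1/4}$, and this order is sharp (Theorem~\ref{thm:exact}). Consequently, the largest angle between a symmetric nonnegative $n\times n$ matrix and the completely positive cone has cosine $\Theta(n^{-1/8})$.
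\end{itemize}

\paragraph{Related Work}
The exactness theorem of \cite{zhu} has been extended to an accelerated algorithm \cite{li}, to general regularizers and linear measurements \cite{yang}, and to masked data \cite{liu}. Hu \cite{hu} sharpens the spectral test for $U=V$. He also shows that, for nonnegative factors and small $\lambda$, a strict objective gap can occur for positive definite $X$, whereas unconstrained factors have no gap when $X$ is positive semidefinite (PSD). These results concern whether a gap exists. We know of no earlier estimate of its worst-case size. The elementary bound is $\En_0\le r\|X\|_2^2\le r\Es$.

The closest quantitative work is on angles between matrix cones. Goldberg and Shaked-Monderer \cite{gs} used generalized quadrangles to find nonnegative matrices that are nearly opposite to PSD ones. Their matrices give a price of order at least $r^{1/4}$, and they supply the sharpness in Theorem~\ref{thm:exact}. Zhang \cite{zhang} showed that these graphs are essentially extremal for approximating adjacency matrices by PSD matrices. Theorem~\ref{thm:exact} treats the smaller completely positive cone, with the nonnegative rank in place of the dimension. The examples behind Theorem~\ref{thm:main} have no negative eigenvalues and reach the larger exponent $1/3$.

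We borrow two standard tools. Our use of Jensen's inequality on a random edge follows the familiar way of counting walks in irregular graphs, as in \cite{ahl}. Our lower bound uses hypercontractivity on product spaces \cite{wolff,odonnell}; we prove the special case that we need.

\section{Transferring Nonsymmetric NMF Back to Symmetric NMF}\label{sec:transfer}

Inequalities and minima of matrices are entrywise. Write $\rho=\|X\|_2$, and let $\|A\|_{(4)}=\|AA^\T\|_F^{1/2}$ be the Schatten $4$-norm. We use without comment that $0\le A\le B$ implies $\|A\|_F\le\|B\|_F$ and $\|A\|_2\le\|B\|_2$.

\begin{thm}[Price of symmetry]\label{thm:main}
Let $r\ge1$, and read $1/0$ as $\infty$.
\begin{enumerate}
\item[(i)] For every nonzero symmetric $X\ge0$ and every $\lambda\ge0$,
\[
\En_\lambda(X,r)\le\min\big\{(16r)^{1/3},\ 1+7\|X\|_2/\lambda\big\}\,\Es(X,r).
\]
If $X$ is PSD, then $(16r)^{1/3}$ can be replaced by $r^{1/3}$.
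\item[(ii)] There is an absolute constant $c>0$ such that, for every $\tau\ge0$, some completely positive $X\neq0$ satisfies, with $\lambda=\tau\|X\|_2$,
\[
\En_\lambda(X,r)\ge c\,\min\big\{r^{1/3},\ 1+1/\tau\big\}\,\Es(X,r).
\]
\end{enumerate}
\end{thm}

Part (i) is obtained in Section~\ref{sec:alg} and part (ii) in Section~\ref{sec:examples}. Here we develop the two operations on which part (i) rests.

Define the \emph{score} of $W\ge0$ by $s(W)=\ip{X}{WW^\T}/\|WW^\T\|_F$, with $s(0)=0$. Optimizing a scalar gives $\max_{t\ge0}\Delta(tW)=s(W)^2$, so $\Es=\max_W s(W)^2$. A nonnegative leading eigenvector of $X$, padded with zero columns, has score $\rho$. Hence $\Es\ge\rho^2$.

The first operation merges two factors. For $A,B\in\R_+^{n\times r}$ let
\[
\mix(A,B)=A/\|A\|_{(4)}+B/\|B\|_{(4)},
\]
where a zero matrix contributes zero.

\begin{lem}\label{lem:mix}
We have $\ip{X}{AB^\T}\le 2\,s(\mix(A,B))\,\|A\|_{(4)}\|B\|_{(4)}$. If $X$ is PSD, the factor $2$ can be omitted.
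\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We may assume $\|A\|_{(4)}=\|B\|_{(4)}=1$. Then $W=A+B$ has $\|WW^\T\|_F\le4$. Since $X\ge0$, we have $\ip{X}{WW^\T}\ge2\ip{X}{AB^\T}$. If $X$ is PSD, then
$\ip{X}{WW^\T}=4\ip{X}{AB^\T}+\ip{X}{(A-B)(A-B)^\T}\ge4\ip{X}{AB^\T}$.
\end{proof}

Applying this directly to $(U,V)$ can be wasteful, because $\|U\|_{(4)}\|V\|_{(4)}$ may be much larger than $\|UV^\T\|_F$. The second operation repairs this by reweighting individual entries.

Fix a strictly positive vector $p$ with $Xp\le\rho p$; concatenating Perron vectors of the irreducible blocks of $X$ gives one. For $u,v\in\R_+^n$ define
\begin{equation}\label{eq:ab}
a_i=\sqrt{\frac{u_i}{\rho p_i}}\ \sum_j X_{ij}v_j\sqrt{\frac{p_j}{(Xu)_j}},\qquad
b_j=\sqrt{\frac{v_j}{\rho p_j}}\ \sum_i X_{ij}u_i\sqrt{\frac{p_i}{(Xv)_i}},
\end{equation}
omitting terms with a zero denominator. Set $\tilde u_i=\sqrt{u_ia_i}$ and $\tilde v_j=\sqrt{v_jb_j}$. Doing this to each pair of columns $(u^k,v^k)$ of $(U,V)$ gives a pair $\mathcal R(U,V)=(\tilde U,\tilde V)$. Finally, let $\nu(U,V)=\sum_k\|u^k\|_2\|v^k\|_2$. Every term of $\|UV^\T\|_F^2=\sum_{k,l}\ip{u^k}{u^l}\ip{v^k}{v^l}$ is nonnegative, so Cauchy--Schwarz gives
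\begin{equation}\label{eq:nu}
\nu(U,V)\le\sqrt r\,\|UV^\T\|_F .
\end{equation}

\begin{lem}[Rebalancing]\label{lem:rebalance}
For all $U,V\in\R_+^{n\times r}$, the pair $(\tilde U,\tilde V)=\mathcal R(U,V)$ satisfies
\begin{align}
\|\tilde U\tilde U^\T\|_F\le\|UV^\T\|_F,&\qquad \|\tilde V\tilde V^\T\|_F\le\|UV^\T\|_F,\label{eq:reb1}\\
\ip{X}{UV^\T}^3&\le\rho\,\nu(U,V)\,\ip{X}{\tilde U\tilde V^\T}^2.\label{eq:reb2}
\end{align}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:rebalance}]
We begin with \eqref{eq:reb1}. The matrix $K_{ij}=X_{ij}p_j/(\rho p_i)$ has row sums at most $1$. Hence the nonlinear map
\[
\Phi(z)_j=\Big(\sum_iK_{ij}z_i^2\Big)^{1/2}
\]
satisfies $\|\Phi(z)\|_2\le\|z\|_2$. For one pair $(u,v)$, put $\alpha_{ij}=u_iX_{ij}/(Xu)_j$, or $0$ if $(Xu)_j=0$. Then $\sum_i\alpha_{ij}\le1$ and $a_i=\sum_jv_j\sqrt{\alpha_{ij}K_{ij}}$. By Cauchy--Schwarz in the index $i$,
\[
\ip{a}{z}=\sum_jv_j\sum_i\sqrt{\alpha_{ij}}\sqrt{K_{ij}}\,z_i\le\ip{v}{\Phi(z)} .
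\]
The map $\Phi$ is the same for all columns. Let $A$ have columns $a^1,\dots,a^r$. For $y\in\R_+^r$, take $z=Ay$ and sum the last inequality with weights $y_k$:
\[
\|Ay\|_2^2\le\ip{Vy}{\Phi(Ay)}\le\|Vy\|_2\|Ay\|_2 .
\]
So $\|Ay\|_2\le\|Vy\|_2$. Letting $y$ run through the rows of $U$ gives $\|AU^\T\|_F\le\|VU^\T\|_F$. By the AM--GM inequality,
\[
(\tilde U\tilde U^\T)_{ij}=\sum_k\sqrt{A_{ik}U_{jk}\cdot U_{ik}A_{jk}}\le\tfrac12(AU^\T+UA^\T)_{ij}.
\]
This proves the bound for $\tilde U$. Exchanging $U$ and $V$ proves it for $\tilde V$.

For \eqref{eq:reb2}, consider one pair $(u,v)$ with $m=u^\T Xv>0$. Draw $(i,j)$ with probability $u_iX_{ij}v_j/m$, and define the positive random variables
\[
\xi=(Xv)_i\sqrt{\frac{p_j}{\rho\,p_iu_i(Xu)_j}},\qquad
\zeta=(Xu)_j\sqrt{\frac{p_i}{\rho\,p_jv_j(Xv)_i}} .
\]
Given $i$, the index $j$ has law $X_{ij}v_j/(Xv)_i$, so $\E[\xi\mid i]=a_i/u_i$. Likewise $\E[\zeta\mid j]=b_j/v_j$. Jensen's inequality, applied first unconditionally and then conditionally, yields
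\[
\tilde u^\T X\tilde v=m\,\E\sqrt{\E[\xi\mid i]\,\E[\zeta\mid j]}\ \ge\ m\exp\big(\tfrac12\E\ln(\xi\zeta)\big).
\]
The weights $p$ cancel in the product:
\[
\xi\zeta=\frac1\rho\sqrt{\frac{(Xv)_i}{u_i}\cdot\frac{(Xu)_j}{v_j}} .
\]
The index $i$ has law $u_i(Xv)_i/m$, so $\E[u_i/(Xv)_i]\le\|u\|_2^2/m$. By Jensen's inequality again, $\E\ln((Xv)_i/u_i)\ge\ln(m/\|u\|_2^2)$. Similarly, $\E\ln((Xu)_j/v_j)\ge\ln(m/\|v\|_2^2)$. Therefore $\tilde u^\T X\tilde v\ge m^{3/2}(\rho\|u\|_2\|v\|_2)^{-1/2}$, that is,
\[
u^\T Xv\le(\rho\|u\|_2\|v\|_2)^{1/3}(\tilde u^\T X\tilde v)^{2/3}.
\]
This is trivial when $m=0$. Summing over the columns and applying H\"older's inequality gives \eqref{eq:reb2}.
\end{proof}

Together, the two lemmas show that $W=\mix(\mathcal R(U,V))$ satisfies
\begin{equation}\label{eq:key}
\ip{X}{UV^\T}^3\le4\rho\,\nu(U,V)\,\|UV^\T\|_F^2\,s(W)^2,
\end{equation}
and the factor $4$ can be omitted if $X$ is PSD.

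\section{Fast Rounding for Symmetric NMF}\label{sec:alg}

\subsection{Rounding an arbitrary pair (SymRound)}

Inequality \eqref{eq:key} does not use the penalty. To profit from it, we separate the common part of $U$ and $V$ from the two remainders, whose size the penalty controls. Algorithm~\ref{alg:round} forms at most six candidates from these pieces and keeps the best.

\begin{algorithm}[htb]
\caption{SymRound}\label{alg:round}
{\bf Input:} $U,V\in\R_+^{n\times r}$ and $\lambda\ge0$.
\begin{algorithmic}[1]
\STATE $W_1=$ a nonnegative leading eigenvector of $X$, padded with zero columns;
\STATE $W_2=\mix(\mathcal R(U,V))$;
\IF{$\lambda>0$}
\STATE $C=\min(U,V)$,\quad $P=U-C$,\quad $Q=V-C$,\quad $D=\min(P+Q,\ XC/\lambda)$;
\STATE $W_3=C$,\quad $W_4=\mix(D,C)$,\quad $W_5=\mix(\mathcal R(P,Q))$,\quad $W_6=(U+V)/2$;
\ENDIF
\STATE let $W_*$ be a candidate of largest score.
\end{algorithmic}
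{\bf Output:} $W=\sqrt{s(W_*)}\;W_*/\|W_*\|_{(4)}$, for which $\Delta(W)=s(W_*)^2$.
\end{algorithm}

Given $p$ and $W_1$, the cost is a constant number of products of $X$ with $n\times r$ matrices, plus $O(nr^2)$ operations. For a degree-normalized similarity matrix no eigenvector computation is needed: $\rho=1$, and the square roots of the degrees serve for both vectors.

\begin{thm}[Guarantee for Algorithm~\ref{alg:round}]\label{thm:round}
The output $W$ satisfies the following.
\begin{enumerate}
\item[(a)] $\Delta_\lambda(U,V)\le(16r)^{1/3}\Delta(W)$. If $X$ is PSD, then $\Delta_\lambda(U,V)\le r^{1/3}\Delta(W)$.
\item[(b)] If $\lambda>0$, then $\Delta_\lambda(U,V)\le\big(1+2.01\sqrt{\rho/\lambda}\big)^2\Delta(W)$.
\item[(c)] If $\lambda>0$ and $(U,V)$ is a critical (KKT) point of \eqref{eq:pen}, then $\Delta_\lambda(U,V)\le(1+7\rho/\lambda)\Delta(W)$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:prf-round}.

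\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The bounds in terms of $r$ follow from (a). For $\lambda>0$, the identity $\|U\|_F^2+\|V\|_F^2=\|U-V\|_F^2+2\trace(UV^\T)$ shows that $f_\lambda$ has bounded sublevel sets. So \eqref{eq:pen} has a global minimizer, and (c) applies to it.
\end{proof}

\begin{cor}[SymANLS and SymHALS with any penalty]\label{cor:alg}
Run either algorithm from $U_0=V_0\ge0$ with any $\lambda>0$, and round its limit $(U^\star,V^\star)$ to $W$. Then
\[
\Delta(W)\ge\frac{\Delta_\lambda(U^\star,V^\star)}{\min\{(16r)^{1/3},\,1+7\rho/\lambda\}} .
\]
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:alg}]
By \cite[Theorems 3 and 4]{zhu}, the iterates converge to a critical point of \eqref{eq:pen}. Apply Theorem~\ref{thm:round}.
\end{proof}

\paragraph{Remark.}
Parts (a) and (b) need no stationarity, so they hold at every iterate of any feasible solver. The guarantee concerns the objective value, and $W$ need not be a critical point of \eqref{eq:sym}. Restarting either algorithm at $(W,W)$ with a penalty satisfying \eqref{eq:zhu} leads to one without lowering $\Delta$.

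\subsection{Exact factorizations}

If $UV^\T$ equals $X$, a Perron vector of $X$ also controls the factors, and the exponent improves.

\begin{thm}[Price of symmetry for an exact NMF]\label{thm:exact}
If $X=UV^\T$ is symmetric and $U,V\in\R_+^{n\times r}$, then
\[
\Es(X,r)\ge\frac{\|X\|_F^2}{5\,r^{1/4}} .
\]
The order $r^{1/4}$ is optimal, already for $n=r$.
\end{thm}

We prove the inequality in Section~\ref{sec:prf-exact} and its optimality in Section~\ref{sec:gq}.

\begin{cor}\label{cor:angle}
For every nonzero symmetric $X\in\R_+^{n\times n}$ there is a completely positive $Y\ne0$ with
\[
\ip XY\ge5^{-1/2}\,n^{-1/8}\,\|X\|_F\|Y\|_F .
\]
The order $n^{-1/8}$ is optimal.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:angle}]
Apply Theorem~\ref{thm:exact} with $U=X$ and $V=I$. Optimality follows from \eqref{eq:gq} below.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

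\subsection{Completely positive matrices with price $r^{1/3}$}

The data points in our example are words and short fragments of words. A nonsymmetric factorization can match the fragments showing a given letter at a given position with the words having that letter there. A symmetric factorization must also predict similarities among those words, and we show that this cancels almost all of the gain.

Fix an integer $q\ge8$ and put $L=q^5$. Define three random words of length $L$, with all erasures independent:
\begin{itemize}
\item $Y$ is uniform on $\{1,\dots,q\}^L$;
\item $H$ keeps each symbol of $Y$ with probability $q^{-1}$, and otherwise replaces it by $*$;
\item $S$ keeps each symbol of $H$ with probability $q^{-3}$, and otherwise replaces it by $*$.
\end{itemize}
Our index set is the disjoint union of the ranges of $S$ and $Y$. Identify a vector $w$ with a pair of functions $(\phi,\psi)$ through $w_x=\sqrt{\Pr(S=x)}\,\phi(x)$ and $w_y=\sqrt{\Pr(Y=y)}\,\psi(y)$. Thus $\|w\|_2^2=\E\phi(S)^2+\E\psi(Y)^2$. Define the symmetric matrix $X_q$ by
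\begin{equation}\label{eq:Xq}
w^\T X_qw=\E\Big[\big(\E[\phi(S)+\psi(Y)\mid H]\big)^2\Big].
\end{equation}
This is a sum of squares of linear forms with nonnegative coefficients, so $X_q$ is completely positive. It is at most $2\|w\|_2^2$, with equality for $\phi=\psi=1$. Hence $\|X_q\|_2=2$.

\begin{lem}\label{lem:large}
If $0\le\lambda\le q^{-2}/2$, then $\En_\lambda(X_q,q^6)\ge q^2/8$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:large}]
For each of the $q^6$ pairs $k=(\ell,a)$ of a position and a letter, let
\[
u^k=\big(q^{5/2}\mathbf 1\{S_\ell=a\},\,0\big),\qquad v^k=\big(0,\,q^{1/2}\mathbf 1\{Y_\ell=a\}\big).
\]
These are orthogonal unit vectors, because $\Pr(S_\ell=a)=q^{-5}$. The words $S$ and $Y$ are independent given $H$, so
\[
(u^k)^\T X_qv^k=q^3\Pr(S_\ell=Y_\ell=a)=q^{-2}.
\]
For $k\ne k'$ we have $0\le\ip{u^k}{u^{k'}}\le q^{-5}$ and $0\le\ip{v^k}{v^{k'}}\le q^{-1}$. Hence $\|UV^\T\|_F^2\le q^6+q^{12}q^{-6}=2q^6$. By \eqref{eq:delta},
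\[
\Delta_\lambda(\sqrt t\,U,\sqrt t\,V)\ge2q^6\,t\,(q^{-2}-\lambda-t).
\]
Take $t=q^{-2}/4$.
\end{proof}

\begin{lem}\label{lem:small}
Every $w=(\phi,\psi)\ge0$ satisfies
\[
w^\T X_qw\le2e^6\big[(\E\phi)^2+(\E\psi)^2+q^{-3}\|w\|_2^2\big].
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:small}]
By \eqref{eq:Xq}, $w^\T X_qw\le2\|\E[\phi\mid H]\|_{L^2}^2+2\|\E[\psi\mid H]\|_{L^2}^2$. Both conditional expectations are $L$-fold tensor powers of operators on one coordinate.

\emph{The fragments.} Let $\epsilon=q^{-3}$. On one coordinate, $\E[\phi(S_1)\mid H_1]=\epsilon\phi(H_1)+(1-\epsilon)\phi(*)$, which has variance $\epsilon^2\Var\phi(H_1)$. Conditioning on whether the symbol is kept shows that $\Var\phi(S_1)\ge\epsilon\Var\phi(H_1)$. So the operator preserves constants and means, and has squared norm at most $\epsilon$ on functions of mean zero. Singular values multiply under tensor products. For $L$ coordinates we conclude that
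\begin{equation}\label{eq:phi}
\|\E[\phi\mid H]\|_{L^2}^2\le(\E\phi)^2+q^{-3}\E\phi^2 .
\end{equation}

\emph{The words.} Let $\delta=1/(\ln q-1)$ and $\omega=1+\delta$. Since $q\ge8$, we have $1<\omega<2$. We claim that
\begin{equation}\label{eq:hyper}
\|\E[\psi\mid H]\|_{L^2}\le\|\psi\|_{L^\omega}\qquad\text{for all }\psi\ge0.
\end{equation}
Consider one coordinate and normalize $\E\psi=1$, so that $0\le\psi\le q$. The square of the left side is $1+\Var\psi/q$. For $0\le z\le q$, Taylor's formula gives
\[
z\ln z-z+1=(z-1)^2\int_0^1\frac{(1-t)\,dt}{1+t(z-1)}\ge(z-1)^2\,\frac{q\ln q-q+1}{(q-1)^2}\ge\frac{(z-1)^2}{\delta q},
\]
because the integral decreases in $z$. Also $z^\omega\ge z+\delta z\ln z$. Therefore $\E\psi^\omega\ge1+\Var\psi/q$. As $2/\omega>1$, this proves \eqref{eq:hyper} for one coordinate.

For the induction, let $R_1$ and $R_2$ be the operators on two disjoint groups of coordinates, each satisfying \eqref{eq:hyper}. Since $\omega\le2$, Minkowski's integral inequality gives the middle step in
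\[
\|R_1R_2\psi\|_{L^2}\le\big\|\,\|R_2\psi\|_{L^\omega(y_1)}\big\|_{L^2(h_2)}\le\big\|\,\|R_2\psi\|_{L^2(h_2)}\big\|_{L^\omega(y_1)}\le\|\psi\|_{L^\omega}.
\]
This proves \eqref{eq:hyper}. Now put $\eta=2/\ln q\in(0,1)$, so that $1/\omega=(1-\eta)+\eta/2$. By H\"older's inequality,
\[
\|\psi\|_{L^\omega}^2\le q^{3\eta}\big((\E\psi)^2\big)^{1-\eta}\big(q^{-3}\E\psi^2\big)^{\eta}\le e^6\big[(\E\psi)^2+q^{-3}\E\psi^2\big].
\]
Combining this with \eqref{eq:phi} and \eqref{eq:hyper} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mu=\min\{r^{1/3},1/\tau\}$, so that $\min\{r^{1/3},1+1/\tau\}\le1+\mu$. If $\mu<256$, the claim follows from $\En_\lambda\ge\Es$. Otherwise let $q=\lfloor\sqrt\mu/2\rfloor\ge8$ and $N=\lfloor r/q^6\rfloor\ge1$. Then $\mu/16\le q^2\le\mu/4$ and $Nq^6\le r\le2Nq^6$.

Let $X$ be the direct sum of $N$ copies of $X_q$. Then $\lambda=2\tau\le q^{-2}/2$. Using Lemma~\ref{lem:large} in each block gives $\En_\lambda(X,r)\ge Nq^2/8$.

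Let $\Pi$ be the orthogonal projector onto the vectors for which $\phi$ and $\psi$ are constant in every block. It has rank $2N$. Apply Lemma~\ref{lem:small} to each block of each column of $W\in\R_+^{n\times r}$ and sum:
\[
\ip{X}{WW^\T}\le2e^6\big[\ip{\Pi}{WW^\T}+q^{-3}\trace(WW^\T)\big]\le2e^6\big(\sqrt{2N}+q^{-3}\sqrt r\big)\|WW^\T\|_F .
\]
Thus $\Es(X,r)\le32e^{12}N$, and the price is at least $q^2/(256e^{12})\ge\mu/(4096e^{12})$.
\end{proof}

\paragraph{Remark.}
We have not optimized $c$. The size of $X_q$ is exponential in a power of $r$. We do not determine the smallest dimension in which a price of order $r^{1/3}$ occurs.

\subsection{Exactly factorizable matrices with price $r^{1/4}$}\label{sec:gq}

Here we use the example of \cite{gs}. For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph is connected, has $n=(q+1)(q^3+1)$ vertices, and is regular of degree $d=q(q^2+1)$. Its other eigenvalues are $q-1$ and $-(q^2+1)$; see \cite[Chapter 10]{gr}. Let $X$ be its adjacency matrix. Then $\|X\|_F^2=nd$, and the squares of the positive eigenvalues sum to at most $d^2+n(q-1)^2\le2nd/q$. Hence
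\begin{equation}\label{eq:gq}
\ip XY\le\sqrt{2/q}\;\|X\|_F\|Y\|_F\qquad\text{for every PSD }Y.
\end{equation}
Given $r\ge27$, take the largest power of two $q$ for which $n\le r$, and pad $X$ with zeros to size $r\times r$. Then $q=\Theta(r^{1/4})$, the product $X=XI$ is an exact NMF with $r$ columns, and $\Es(X,r)\le(2/q)\|X\|_F^2$. This proves the optimality claims in Theorem~\ref{thm:exact} and Corollary~\ref{cor:angle}.

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:prf-round}

Let $g=s(W_*)$, so that $\Delta(W)=g^2$ and $g\ge s(W_1)=\rho$. Put
\[
Z=UV^\T,\qquad T=\ip XZ-\tfrac\lambda2\|U-V\|_F^2 .
\]
Since $\Delta_\lambda(U,V)=2T-\|Z\|_F^2$, for any $\beta\ge0$ we have
\begin{equation}\label{eq:reduce}
T\le\beta g\|Z\|_F\quad\Longrightarrow\quad\Delta_\lambda(U,V)\le\beta^2\Delta(W).
\end{equation}

\emph{Part (a).} By \eqref{eq:key} for $W_2$ and by \eqref{eq:nu}, $\ip XZ^3\le4\sqrt r\,g^3\|Z\|_F^3$. So \eqref{eq:reduce} applies with $\beta=(4\sqrt r)^{1/3}$. If $X$ is PSD, it applies with $\beta=r^{1/6}$.

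\emph{Part (b).} Let $\theta=\rho/\lambda$. We have $Z=CC^\T+PC^\T+CQ^\T+PQ^\T$, with all four terms nonnegative. Therefore the numbers
\[
z_1=\|CC^\T\|_F,\qquad z_2=\big(\|PC^\T\|_F^2+\|CQ^\T\|_F^2\big)^{1/2},\qquad z_3=\|PQ^\T\|_F
\]
satisfy $z_1^2+z_2^2+z_3^2\le\|Z\|_F^2$. The matrices $P$ and $Q$ have disjoint supports, so $\|U-V\|_F^2=\|P+Q\|_F^2=\|P\|_F^2+\|Q\|_F^2$. Hence $T=T_1+T_2+T_3$, where
\begin{align*}
T_1&=\ip{X}{CC^\T},\\
T_2&=\ip{XC}{P+Q}-\tfrac\lambda4\|P+Q\|_F^2,\\
T_3&=\ip{X}{PQ^\T}-\tfrac\lambda4\big(\|P\|_F^2+\|Q\|_F^2\big).
\end{align*}
The candidate $W_3$ gives $T_1\le gz_1$.

For $x,y\ge0$ we have $xy-\frac\lambda4y^2\le x\min(y,x/\lambda)$. Applied entrywise, this gives $T_2\le\ip{X}{DC^\T}$. Using one of the two upper bounds on $D$ in each factor, we get $DD^\T\le(P+Q)C^\T X/\lambda$. Thus $\|D\|_{(4)}^2\le\sqrt2\,\theta z_2$. Lemma~\ref{lem:mix} for $W_4$ now gives
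\[
T_2\le2g\big(\sqrt2\,\theta z_1z_2\big)^{1/2}\le2^{1/4}\sqrt\theta\,g\,(z_1+z_2).
\]

If $z_3=0$, then $T_3\le0$. Otherwise let $m=\ip{X}{PQ^\T}\ge0$. Inequality \eqref{eq:key} for $W_5$ bounds $\nu(P,Q)$ from below, and
\[
T_3\le m-\frac\lambda2\nu(P,Q)\le m-\frac{m^3}{8\theta g^2z_3^2}\le\sqrt{\frac{32}{27}}\,\sqrt\theta\,g\,z_3,
\]
where the last step maximizes over $m\ge0$. Adding the three estimates and using Cauchy--Schwarz,
\[
T\le\Big(1+\big(2\sqrt2+\tfrac{32}{27}\big)^{1/2}\sqrt\theta\Big)g\|Z\|_F\le\big(1+2.01\sqrt\theta\big)g\|Z\|_F .
\]
Now apply \eqref{eq:reduce}.

\emph{Part (c).} If $\theta\ge2$, then $(1+2.01\sqrt\theta)^2\le1+(4.02/\sqrt2+2.01^2)\theta\le1+7\theta$, and (b) suffices.

Suppose $\theta<2$. Wherever $P_{ik}>0$ we have $U_{ik}>0$, so the corresponding partial derivative of $f_\lambda$ vanishes:
\[
\lambda P_{ik}=(XV-ZV)_{ik}\le(XV)_{ik}.
\]
Thus $P\le XV/\lambda$. Together with $P\le U$, this gives $PP^\T\le ZX/\lambda$. In the same way, $QQ^\T\le Z^\T X/\lambda$. The midpoint $M=W_6$ satisfies
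\[
MM^\T=\tfrac12(Z+Z^\T)+\tfrac14(P-Q)(P-Q)^\T\le\tfrac12(Z+Z^\T)+\tfrac14(PP^\T+QQ^\T).
\]
The inequality gives $\|MM^\T\|_F\le(1+\theta/2)\|Z\|_F$. The identity gives $\ip{X}{MM^\T}\ge\ip XZ-\frac\rho4\|U-V\|_F^2\ge T$, because $\rho<2\lambda$. So \eqref{eq:reduce} applies with $\beta=1+\theta/2$, and $\beta^2\le1+\frac32\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:prf-exact}

Let $g=\Es(X,r)^{1/2}\ge\rho$ and $\gamma=2g$. By Lemma~\ref{lem:mix}, all nonnegative $A,B$ with the same number of columns, at most $r$, satisfy
\begin{equation}\label{eq:test}
\ip{X}{AB^\T}\le\gamma\|A\|_{(4)}\|B\|_{(4)} .
\end{equation}
For such a $B$, put $F=XB$. Then \eqref{eq:test} gives
\[
\|F\|_{(4)}^4=\ip{X}{F(BF^\T F)^\T}\le\gamma\|F\|_{(4)}\|BF^\T F\|_{(4)}\le\gamma\rho\,\|B\|_2^2\,\|F\|_{(4)}^2,
\]
and therefore
\begin{equation}\label{eq:XB}
\|XB\|_{(4)}\le\sqrt{\gamma\rho}\,\|B\|_2 .
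\end{equation}

Discard the column pairs with $u^k=0$ or $v^k=0$, and rescale the others so that $\|u^k\|_2=\|v^k\|_2$. By \eqref{eq:nu}, $\|U\|_F^2=\|V\|_F^2\le\sqrt r\|X\|_F$. Let $\kappa_k=\ip{v^k}{p}/\ip{u^k}{p}$ and $\Lambda=\diag(\kappa_k)$. Then
\[
U\Lambda U^\T p=V\Lambda^{-1}V^\T p=Xp\le\rho p .
\]
A symmetric nonnegative matrix $G$ with $Gp\le\rho p$ has $\|G\|_2\le\rho$, by the Schur test. Hence
\begin{equation}\label{eq:schur}
\|U\Lambda^{1/2}\|_2\le\sqrt\rho,\qquad\|V\Lambda^{-1/2}\|_2\le\sqrt\rho .
\end{equation}

Next we truncate the factors. Let $t=\|X\|_F/\sqrt r$, $\bar U=\min(U,XV/t)$ and $\bar V=\min(V,XU/t)$. For $x,y\ge0$ we have $x\max(y-x/t,0)\le ty^2/4$. Since $UV^\T-\bar U\bar V^\T\le(U-\bar U)V^\T+U(V-\bar V)^\T$, it follows that
\begin{equation}\label{eq:trunc}
\ip{X}{\bar U\bar V^\T}\ge\|X\|_F^2-\tfrac t4\big(\|U\|_F^2+\|V\|_F^2\big)\ge\tfrac12\|X\|_F^2 .
\end{equation}
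The truncation also ensures $t\,\bar U\bar U^\T\le XVU^\T=X^2$, and likewise $t\,\bar V\bar V^\T\le X^2$.

Set $A=\bar U\Lambda^{1/6}$ and $B=\bar V\Lambda^{-1/6}$, so that $AB^\T=\bar U\bar V^\T$. By the AM--GM inequality and the entrywise bound just obtained,
\begin{align*}
\|A\|_{(4)}^4&=\sum_{k,l}(\kappa_k\kappa_l)^{1/3}\ip{\bar u^k}{\bar u^l}^2\le\sum_k\kappa_k^{2/3}(\bar u^k)^\T\bar U\bar U^\T\bar u^k\\
&\le\frac1t\sum_k\kappa_k^{2/3}\|X\bar u^k\|_2^2=\frac1t\ip{X}{(X\bar U\Lambda^{1/2})A^\T}.
\end{align*}
By \eqref{eq:test}, \eqref{eq:XB} and \eqref{eq:schur}, the last expression is at most $\gamma^{3/2}(\rho/t)\|A\|_{(4)}$. Thus $\|A\|_{(4)}\le\gamma^{1/2}(\rho/t)^{1/3}$. The same argument, with $\Lambda^{-1}$ in place of $\Lambda$, gives the same bound for $B$. Inserting both into \eqref{eq:test} and using \eqref{eq:trunc},
\[
\tfrac12\|X\|_F^2\le\gamma^2(\rho/t)^{2/3}\le4g^{8/3}\,r^{1/3}\,\|X\|_F^{-2/3}.
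\]
Hence $\|X\|_F^2\le8^{3/4}r^{1/4}g^2\le5r^{1/4}\Es(X,r)$. \qed

\begin{thebibliography}{99}

\bibitem{kuang}
D.~Kuang, S.~Yun, and H.~Park, ``SymNMF: nonnegative low-rank approximation of a similarity matrix for graph clustering,'' {\em Journal of Global Optimization}, vol.~62, pp.~545--574, 2015.

\bibitem{zhu}
Z.~Zhu, X.~Li, K.~Liu, and Q.~Li, ``Dropping symmetry for fast symmetric nonnegative matrix factorization,'' in {\em Advances in Neural Information Processing Systems}, 2018. arXiv:1811.05642.

\bibitem{li}
X.~Li, Z.~Zhu, Q.~Li, and K.~Liu, ``A provable splitting approach for symmetric nonnegative matrix factorization,'' {\em IEEE Transactions on Knowledge and Data Engineering}, 2023. arXiv:2301.10499.

\bibitem{yang}
L.~Yang, H.~Wan, M.~Zhang, and L.~Liang, ``Fast and effective computation of generalized symmetric matrix factorization,'' arXiv:2603.19147, 2026.

\bibitem{liu}
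A.~Liu, R.~Gu, and R.-J.~Zhang, ``Masked symmetric nonnegative matrix factorization for community detection in incomplete networks,'' arXiv:2606.11981, 2026.

\bibitem{hu}
E.~Hu, ``Spectral thresholds and observation masks for factor agreement in low-rank PSD learning,'' arXiv:1811.01198, revised version.

\bibitem{gs}
F.~Goldberg and N.~Shaked-Monderer, ``On the maximal angle between copositive matrices,'' {\em Electronic Journal of Linear Algebra}, vol.~27, 2014.

\bibitem{zhang}
S.~Zhang, ``Extremal values for the square energies of graphs,'' arXiv preprint, 2024.

\bibitem{ahl}
N.~Alon, S.~Hoory, and N.~Linial, ``The Moore bound for irregular graphs,'' {\em Graphs and Combinatorics}, vol.~18, pp.~53--57, 2002.

\bibitem{wolff}
P.~Wolff, ``Hypercontractivity of simple random variables,'' {\em Studia Mathematica}, vol.~180, pp.~219--236, 2007.

\bibitem{odonnell}
R.~O'Donnell, {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

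\bibitem{gr}
C.~Godsil and G.~Royle, {\em Algebraic Graph Theory}. Springer, 2001.

\end{thebibliography}

\end{document}
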